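# Hybrid Decoupling Constraints of Nearly Linear Degree for Linear Hybrid Systems in State-Space Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algebraic approach to hybrid identification rests on a polynomial that vanishes on noise-free input/output data under all switching sequences. For $N$ models in ARX form its degree is $N$. For $N$ state-space models with $n$ hidden states, conversion to ARX form generically raises the degree to $N^{n+1}$. We show that longer data windows remove this exponential growth. Every SISO system has such a polynomial of degree $O(nN\log N)$, and for almost every system no window gives a smaller order. For almost every single-output system without input, the least degree is $(1+o(1))\,nN\ln N$ as $N\to\infty$, uniformly in $n$. Polynomial degree also suffices to identify SISO systems. A rank test gives $N$ when the models are controllable and have distinct output maps. For almost every system, the constraints of degree $O(n^4N^3)$ on $4n+1$ samples determine all parameters, up to a change of basis and a renumbering of the models.

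## 1 Introduction

A linear hybrid system moves among finitely many linear models. Its inputs and outputs usually reveal neither the active model nor the internal state. Estimating the models seems to require both, while estimating either seems to require the models. Vidal, Soatto and Sastry [15] broke this circle for models in ARX form. The product of the $N$ model equations, which they called the *hybrid decoupling constraint*, vanishes on the data however the system switches. Its degree is the number of models, and its factors are their parameters.

The problem in [15] is posed for state-space models, and the relation between the two forms is left there for future work. In this paper we ask what remains of the method when the continuous state is hidden too.

The ARX theory has since been developed in several directions: [9] treats unknown orders; [14] replaces factorization by differentiation; [8, 10] treat noise. For state-space models with *observed* switching there is a realization theory [12], and [13] points out the lack of a counterpart for *unobserved* switching. Without a dwell time, the usual route is to eliminate the state: [11, 16] convert state-space models to switched ARX form, and [2] fits input/output relations indexed by the mode sequences in a window. For a generic SISO system this gives $N^{n+1}$ ARX models, hence a constraint of that degree. The general results on ideals and Hilbert functions of subspace arrangements [4, 5] involve degrees as large as the number of subspaces, which is again exponential. We know of no earlier bound that is polynomial in $n$ and $N$.

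A longer window admits more mode sequences, but it carries many more polynomials. In Sections 3.1 and 3.2 we show that the balance is struck at degree $\Theta(nN\log N)$. The upper bound holds for every SISO system and the lower bound for almost every one. Sections 3.3 to 3.5 recover the number of discrete states, the continuous state and the parameters of almost every SISO system from polynomials of degree polynomial in $n$ and $N$. The formula for the state covers any prescribed fraction, less than one, of the mode sequences. Section 4 extends the degree bounds to MIMO systems and finds the exact leading constant when there is no input.

Several tools are borrowed. Counting coefficients to find a vanishing polynomial is standard [6]. The lower bound uses interpolation on a simplex [3] and a weighted variant of the random universal sets of [1]. The last steps of the identification procedure adapt the differentiation of [14] and the realization formulas of [7].

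## 2 Problem statement

A system $\Sigma=\{A_k,B_k,C_k\}_{k=1}^N$ with $N\ge2$ discrete states, or *modes*, evolves by

$$x_{t+1}=A_{\lambda_t}x_t+B_{\lambda_t}u_t,\qquad y_t=C_{\lambda_t}x_t. \tag{1}$$

Here $x_t\in\mathbb R^n$ with $n\ge1$, $u_t\in\mathbb R^q$ and $y_t\in\mathbb R^p$. The initial state and the switching sequence $\lambda$ are arbitrary and unknown.

A *window* of length $L$ is a vector $z=(u_0,y_0,\dots,u_{L-1},y_{L-1})$. Once the *word* $w=(\lambda_0,\dots,\lambda_{L-1})$ is fixed, $z=\varphi_w(x_0,u)$ is a linear function of the initial state and the inputs. For a polynomial $F(z)$ write $F_w=F\circ\varphi_w$. We call $F$ a *constraint* if

$$\boxed{F_w=0\quad\text{for all } N^L \text{ words } w.} \tag{2}$$

A constraint holds under every switching mechanism, including Markovian and state-dependent ones. Its homogeneous parts are constraints as well. The constraints of degree at most $d$ form the kernel $I_{L,d}$ of

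$$E_{L,d}:\ \mathbb R[z]_{\le d}\longrightarrow\bigoplus_w\mathbb R[x_0,u]_{\le d},\qquad F\mapsto(F_w)_w .$$

The *decoupling degree* $\delta(\Sigma)$ is the least $d$ such that $I_{L,d}\ne0$ for some $L$.

**Problem 1** *Determine how $\delta(\Sigma)$ grows with $n$ and $N$. Recover the number of discrete states, the state and the model parameters from polynomials of low degree.*

We use two facts throughout. First, the polynomials of degree at most $d$ in $m$ variables form a space of dimension

$$\binom{m+d}{m}=\prod_{j=1}^m\Big(1+\frac dj\Big). \tag{3}$$

Second, the entries of the matrix of $E_{L,d}$ are polynomials in the entries of $\Sigma$. For fixed $n,N,p,q$, its rank is therefore maximal outside the zero set of a nonzero polynomial. Call $\Sigma$ *regular* if the rank is maximal for all $L$ and $d$. A countable union of null sets is null, so Lebesgue almost every system is regular.

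Constraints are computed from the *embedded data matrix*, which has one row for each observed window, listing its monomials of degree at most $d$. Call the data *rich* if $x_0$ is fixed, the inputs are i.i.d. with a density, and the switching sequence is independent of the inputs and contains every finite word. A Markov chain with positive transition probabilities has the last property almost surely.

**Lemma 1** *If $(A_1,B_1)$ is controllable and the data are rich, then almost surely the null space of the embedded data matrix equals $I_{L,d}$ for all sufficiently long records.*

*Proof.* The null space contains $I_{L,d}$. Condition on the switching sequence, fix $w$, and choose infinitely many disjoint occurrences of $w$ preceded by $n$ copies of mode 1. Given the data before such an occurrence, the state at the start of $w$ and the inputs during $w$ have a joint density.

Suppose the null space of the earlier rows contains an $F$ with $F_w\neq0$. Then $F$ is almost surely nonzero on the new window, and the null space loses a dimension. This can happen only finitely often, and there are finitely many words $w$. ∎

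## 3 Identification of SISO linear hybrid systems in state-space form

In this section $p=q=1$. We first examine the shortest windows.

Take $A_k=A$, $B_k=B$ and $C_k=kC$, where $(A,B,C)$ is minimal and all coefficients $\chi_t$ of the characteristic polynomial of $A$ are nonzero. For $L\le n$, each $\varphi_w$ is onto. For $L=n+1$, its image is the hyperplane
$$\sum_t\chi_t\,y_t/w_t=\sum_t b_tu_t,$$
where $b\neq0$ does not depend on $w$. These hyperplanes are distinct.

These properties say that certain matrices have full rank, so they hold for almost every $\Sigma$. Thus the first constraints appear at $L=n+1$, and their least degree there is exactly $N^{n+1}$.

### 3.1 Eliminating the hybrid state

**Theorem 1 (Decoupling degree)**

1. *Every SISO system has a nonzero constraint of degree at most $d$ on windows of length $L>n$, provided that $d>2L\,(N^{L/(L-n)}-1)$. In particular,*
$$\delta(\Sigma)\le 2eN\big(n+\lceil n\ln N\rceil\big).$$
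2. *There is an absolute constant $c>0$ such that every regular system has $\delta(\Sigma)\ge c\,nN\ln N$. Any $c<1$ is admissible once $N$ exceeds a threshold that depends only on $c$.*

*Hence, for almost every system,*
$$\boxed{\delta(\Sigma)=\Theta(nN\log N).}$$

*Proof of part 1.* By (3),
$$\binom{2L+d}{2L}\Big/\binom{L+n+d}{L+n}=\prod_{j=L+n+1}^{2L}\Big(1+\frac dj\Big)\ge\Big(1+\frac d{2L}\Big)^{L-n}>N^L .$$
So the domain of $E_{L,d}$ has larger dimension than its codomain. For $L=n+\lceil n\ln N\rceil$ we have $N^{L/(L-n)}\le eN$, and $d=\lfloor 2eLN\rfloor$ is large enough. ∎

**Example 1** *Let $n=10$ and $N=3$. On $11$ samples, a generic system needs degree $3^{11}=177147$. On $30$ samples, every system has a constraint of degree at most $252$.*

### 3.2 Optimality of the degree

We now prove part 2. It suffices to build one system with no nonzero constraint of degree at most $d$ on any window. All the maps $E_{L,d}$ are then injective for that system, and hence for every regular system.

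We take $B_k=0$ and arrange that, for every $L$, the possible output windows include

$$\Lambda_{L,d}=\Big\{(2^{\alpha_0},\dots,2^{\alpha_{L-1}}):\ \alpha\in\mathbb Z_{\ge0}^L,\ |\alpha|:=\sum_t\alpha_t\le d\Big\}.$$

No nonzero polynomial of degree at most $d$ vanishes on this set. Indeed, the products $\prod_t\prod_{0\le j<\beta_t}(y_t-2^j)$ with $|\beta|\le d$ form a basis. The product indexed by $\beta$ is nonzero at the point indexed by $\alpha$ exactly when $\beta\le\alpha$ componentwise, so the evaluation matrix is triangular with nonzero diagonal. Since the inputs do not affect the outputs, we may apply this for each fixed $u$.

**The system.** Let $\Gamma_0,\Gamma_1$ be finite sets of integers with $|\Gamma_0|+|\Gamma_1|\le N$.

- For each $g\in\Gamma_0$, take a mode with $C=2^g(1,0,\dots,0)$ and $A=I$.
- For each $g\in\Gamma_1$, take a mode with $C=2^g(1,0,\dots,0)$ whose matrix $A$ shifts the coordinates cyclically to the left.

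Repeat modes if necessary to obtain exactly $N$.

Say that a block $(s_1,\dots,s_m)$ of integers *fits* if, for some integer $\xi$,
$$s_j+\xi\in\Gamma_0\quad(j<m),\qquad s_m+\xi\in\Gamma_1 .$$
If the first coordinate of the state is $2^{-\xi}$, the corresponding modes produce the outputs $2^{s_1},\dots,2^{s_m}$ and then bring the next coordinate to the front. The $n$ initial coordinates are free. Therefore $(2^{\alpha_t})_t$ is an output window whenever $\alpha$ can be cut into at most $n$ consecutive blocks that fit.

**Lemma 2** *Let $0<\epsilon<1/3$, let $N$ be sufficiently large in terms of $\epsilon$, and put $b=(1-3\epsilon)N\ln N$. There are sets with $|\Gamma_0|+|\Gamma_1|\le N$ for which every block with entries in $[0,2b]$ and $s_1+\dots+s_{m-1}\le b$ fits.*

*Proof.* Implied constants may depend on $\epsilon$. Put $\theta=(1-2\epsilon)N$ and $M=\lceil\epsilon N/2\rceil$. Make the following choices independently.

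- The set $\Gamma_0$ contains $0,\dots,2M-1$, and contains each $g\ge2M$ with probability $e^{-(g-M)/\theta}$.
- The set $\Gamma_1$ contains each integer of $[0,2b+M]$ with probability $(\ln N)^{-2}$.

The mean of $|\Gamma_0|+|\Gamma_1|$ is at most $2M+\theta+o(N)=(1-\epsilon)N+o(N)$, and the variance is at most the mean. By Chebyshev's inequality, the size bound holds with probability $1-o(1)$.

We use only shifts $0\le\xi<M$. Every such shift carries an entry smaller than $M$ into $\Gamma_0$. So only two features of a block matter: its last entry $s_m$, and the set $S$ of values at least $M$ among its other entries. The elements of $S$ sum to at most $b$. Hence $|S|\le b/M=O(\ln N)$, and there are $\exp(O(\ln^2N))$ possible pairs $(S,s_m)$.

Fix a pair. Since $b/\theta\le(1-\epsilon)\ln N$, each shift succeeds with probability at least
$$(\ln N)^{-2}\prod_{s\in S}e^{-s/\theta}\ \ge\ N^{-1+\epsilon}(\ln N)^{-2}.$$
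A translate of $S$ meets at most $|S|^2$ other translates. We can thus select at least $M/(|S|^2+1)$ shifts for which the sets $S+\xi$ are pairwise disjoint. The points $s_m+\xi$ are also distinct, so these shifts succeed independently. They all fail with probability at most $\exp(-\Omega(N^\epsilon/\ln^4N))$. The sum of this bound over all pairs tends to zero. ∎

**Cutting into blocks.** Let $|\alpha|\le nb$, and scan $\alpha$ from left to right. An entry larger than $2b$ forms a block by itself. It fits because $\Gamma_1\ne\emptyset$. Collect the other entries into a block until their sum exceeds $b$, or the next entry exceeds $2b$, or the window ends. These blocks fit by Lemma 2.

A block with sum at most $b$ is either the last one or is followed by an entry larger than $2b$. Pair each block of the second kind with that entry. It follows that if there are $k\ge2$ blocks, then $|\alpha|>(k-1)b$. Hence $k\le n$.

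The system therefore produces all of $\Lambda_{L,\lfloor nb\rfloor}$ for every $L$. For large $N$, every regular system thus has
$$\delta(\Sigma)>(1-3\epsilon)\,nN\ln N. \tag{4}$$

To cover the finitely many remaining values of $N$, take $\Gamma_0=\Gamma_1=\{0\}$. Every constant block fits, and a vector with $|\alpha|\le d$ splits into at most $2d+1$ constant blocks. This gives $\delta(\Sigma)\ge n/2$ for all $N\ge2$, and completes the proof of Theorem 1. ∎

### 3.3 Identification of the number of discrete states

In the ARX case, $N$ is the least total degree of a constraint. For state-space models it reappears as the least degree in each output sample separately.

For $m\ge1$ put
$$L_m=1+\big\lfloor(2m+2)\,n\ln(1+m+2m^2)\big\rfloor .$$
Let $\mathcal P_m$ be the space of polynomials on windows of length $L_m$ that have degree at most $m$ in each $y_t$ and total degree at most $2m^2L_m$ in the inputs.

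**Theorem 2 (Number of discrete states)** *If every pair $(A_k,B_k)$ is controllable and the rows $C_k$ are distinct, then*
$$\boxed{N=\min\{m:\ \mathcal P_m\text{ contains a nonzero constraint}\}.}$$

*Proof.* Let $m=N$, $L=L_N$ and $a=2N^2L$. The space $\mathcal P_N$ has dimension $(N+1)^L\binom{L+a}{L}$, and its elements have total degree at most $a+NL$. By (3),
$$\binom{n+L+a+NL}{n+L}\le\binom{L+a}{L}\Big(1+\frac1{2N}\Big)^L(1+N+2N^2)^n .$$
The ratio of $\dim\mathcal P_N$ to the dimension of the codomain of $E_{L,a+NL}$ is therefore at least
$$\Big(\frac{2N+2}{2N+1}\Big)^L(1+N+2N^2)^{-n}\ \ge\ e^{L/(2N+2)}(1+N+2N^2)^{-n}>1 .$$
So $\mathcal P_N$ contains a nonzero constraint.

Now let $F$ be a constraint of degree less than $N$ in each output. We show that $F=0$ by induction on the last output $y_t$ that it involves. If it involves none, then $F=0$ because the inputs are free.

Otherwise write $F=\sum_{j<N}f_j\,y_t^j$ and fix $\lambda_0,\dots,\lambda_{t-1}$. This turns each $f_j$ into an element of the integral domain $\mathbb R[x_0,u]$. Each matrix $[A_k\ B_k]$ has rank $n$, so $x_t$ is a surjective linear function of $(x_0,u)$. The $N$ linear forms $C_kx_t$ are therefore distinct, and all are roots of $\sum_jf_jY^j$. Hence every $f_j$ vanishes. The fixed modes were arbitrary, so each $f_j$ is a constraint, and $f_j=0$ by induction. ∎

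**Remark 1** *By Lemma 1, this is a rank test on columns of the embedded data matrix of rich data. The proof also shows that a constraint in $\mathcal P_N$, with its last output $y_t$ replaced by a variable $Y$, factors along every trajectory as $f_N\prod_k(Y-C_kx_t)$. This is the product of [15], with a multiplier that removes the hidden state.*

### 3.4 Filtering of the continuous state

We next show that the state is a ratio of two polynomials of low degree, which do not depend on the switching. The reason is that $E_{2n,d}$ is nearly surjective long before $d$ reaches the number of words. For $L=2n$, each summand of its codomain has dimension $D(d)=\binom{3n+d}{3n}$.

**Lemma 3** *If $\Sigma$ is regular and $d\ge nN^2$, then*
$$\operatorname{rank}E_{2n,d}\ \ge\ N^{2n}D(d-nN^2)\ \ge\ \Big(1-\frac{3n^2N^2}{d}\Big)N^{2n}D(d).$$

*Proof.* Index the coordinates of $x_0$ as $x_{0,j}$, $0\le j<n$. For $\eta>0$ consider the system
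$$A_k=6^k\operatorname{diag}\big(\eta^{-4(4j+1)}\big)_j,\qquad B_k=0,\qquad C_k=2^k\big(\eta^{(4j+1)^2}\big)_j .$$
Multiply $y_t$ by $\eta^{4t^2-1}$, which does not change the rank. On the word $w$, the rescaled output is
$$2^{w_t}\,6^{w_0+\dots+w_{t-1}}\sum_j\eta^{(4j+1-2t)^2-1}\,x_{0,j}.$$
As $\eta\to0$, only the term $j=\lfloor t/2\rfloor$ survives. Rank cannot increase in a limit, so it suffices to prove the bound for the limiting maps.

In the limit, $y_{2j}$ is a nonzero multiple of $x_{0,j}$, and
$$y_{2j+1}=3^{w_{2j}}2^{w_{2j+1}}\,y_{2j}.$$
The $N^2$ possible ratios are distinct. For a given $w$, the polynomial
$$\prod_{j=0}^{n-1}\ \prod_{(i,k)\ne(w_{2j},w_{2j+1})}\big(y_{2j+1}-3^i2^k\,y_{2j}\big)$$
has degree less than $nN^2$, is nonzero on $w$, and vanishes on all other words. Multiply it by the monomials of degree at most $d-nN^2$ in $y_0,y_2,\dots,y_{2n-2}$ and the inputs. This gives $D(d-nN^2)$ independent elements of the summand indexed by $w$, which proves the first inequality.

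The second follows from
$$\frac{D(d-nN^2)}{D(d)}=\prod_{j=1}^{3n}\Big(1-\frac{nN^2}{d+j}\Big)\ge1-\frac{3n^2N^2}{d}.\qquad∎$$

**Theorem 3 (Rational observer)** *Let $\Sigma$ be regular, let $0<\epsilon<1$, and put $d=\lceil9n^3N^2/\epsilon\rceil$. There are polynomials $G$ and $H=(H_1,\dots,H_n)^T$ of degree at most $d+1$ on windows of length $2n$ such that*
$$\boxed{G(z)\,x_{2n}=H(z)} \tag{5}$$
*along every trajectory, and $G_w\neq0$ for at least a fraction $1-\epsilon$ of the words $w$.*

*Proof.* On each word, $x_{2n}$ is linear in $(x_0,u)$. Multiplication by one of its coordinates therefore maps the codomain of $E_{2n,d}$ linearly into that of $E_{2n,d+1}$.

Let $\mathcal G$ consist of those elements of the image of $E_{2n,d}$ whose products with all $n$ coordinates lie in the image of $E_{2n,d+1}$. Since $D(d+1)\le2D(d)$, Lemma 3 bounds the codimension of $\mathcal G$ in the codomain of $E_{2n,d}$ by
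$$(1+2n)\,\frac{3n^2N^2}{d}\,N^{2n}D(d)\le\epsilon N^{2n}D(d).$$
Each word on which all of $\mathcal G$ vanishes contributes $D(d)$ to this codimension. So there are at most $\epsilon N^{2n}$ such words.

A real vector space is not a finite union of proper subspaces. Hence some element of $\mathcal G$ is nonzero on all the other words. Let $G$ be a preimage of that element, and let $H_1,\dots,H_n$ be preimages of its products with the coordinates of $x_{2n}$. ∎

### 3.5 Identification of the model parameters

The polynomials $G$ and $H$ depend on the unknown system. We need only their existence, which forces the space of constraints to contain useful elements.

Assume the following conditions, which hold for almost every system:

- $\Sigma$ is regular;
- every $(A_k,B_k,C_k)$ is minimal, and every $A_k$ is invertible;
- the $N^2$ numbers $C_kB_j$ are distinct.

Take $G,H$ from Theorem 3 with $\epsilon=1/2$, and put
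$$r=2n+1,\qquad d_*=rN(18n^3N^2+1),\qquad I_*=I_{4n+1,\,d_*}.$$
Write a word of length $4n+1$ as $wv$, where $w$ has length $2n$ and $v=(v_0,\dots,v_{r-1})$. The polynomials $G,H$ are evaluated on the first $2n$ samples. Let $T_v$ be the strictly lower triangular $r\times r$ matrix with entries
$$(T_v)_{sj}=C_{v_s}A_{v_{s-1}}\cdots A_{v_{j+1}}B_{v_j},\qquad 0\le j<s<r.$$
It maps inputs to outputs along $v$ when the initial state is zero.

**Constraints that isolate a word.** Fix $v$, and define
$$X_0=H,\qquad X_{s+1}=A_{v_s}X_s+B_{v_s}G\,u_{2n+s},$$
$$P_{s,k}=G\,y_{2n+s}-C_kX_s,\qquad Q_v=G\prod_{s=0}^{r-1}\prod_{k\ne v_s}P_{s,k}.$$
Suppose that the modes from time $2n$ on agree with $v$ for $s$ steps. Then (5) gives $X_s=G\,x_{2n+s}$. If the next mode is $k$, it follows that $P_{s,k}=0$.

Looking at the first disagreement, we see that $Q_v$ vanishes on every word that does not end in $v$. On the words that end in $v$, every $P_{s,v_s}$ vanishes. Each product $Q_vP_{s,v_s}$ has $r(N-1)+2\le rN$ factors of degree at most $18n^3N^2+1$. Therefore
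$$Q_v\,P_{s,v_s}\in I_*\qquad(0\le s<r). \tag{6}$$

The polynomial $Q_v$ is not itself a constraint. If $G_w\ne0$, then on $wv$ its factors are $G$ and $G\,(C_{v_s}-C_k)x_{2n+s}$ with $k\neq v_s$. These are nonzero polynomials in $(x_0,u)$, because the $C_k$ are distinct and the $A_k$ are invertible.

**Solving for the matrices $T_v$.** Let $z$ be a window generated by $wv$. Let $K(z)$ be the space of vectors $\zeta$ whose first $2n$ samples are zero and which satisfy $\nabla F(z)\cdot\zeta=0$ for all $F\in I_*$. Denote the remaining entries of $\zeta$ by $(\bar u,\bar y)\in\mathbb R^r\times\mathbb R^r$.

If $\bar y=T_v\bar u$, the whole line $z+\mathbb R\zeta$ lies in the image of $\varphi_{wv}$. So $K(z)$ always contains the graph of $T_v$, and equals it whenever $\dim K(z)=r$.

Since $P_{s,v_s}(z)=0$, the derivative of (6) at $z$ along $\zeta$ is
$$Q_v(z)\,G(z)\,(\bar y-T_v\bar u)_s .$$
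As $G$ is a factor of $Q_v$, the space $K(z)$ is exactly the graph of $T_v$ when $Q_v(z)\ne0$. By the density argument in Lemma 1, rich data almost surely contain such a window for every $v$. We thus obtain the set of all matrices $T_v$, without their labels.

**Solving for the labels.** The subdiagonal of $T_v$ reads $C_{v_1}B_{v_0},\,C_{v_2}B_{v_1},\dots$, and $r\ge3$. Two numbers $C_kB_j$ and $C_{k'}B_{j'}$ can follow the same number on these subdiagonals if and only if $j=j'$. This sorts the $N^2$ numbers into $N$ classes, which we number arbitrarily.

The class of $C_kB_j$ gives $j$, and the class of its successors gives $k$. Hence each $T_v$ reveals $v$, up to one common renumbering of the modes.

**Solving for the system matrices.** Let $\mathcal O$ and $\mathcal R$ be the $n$-step observability and controllability matrices of mode 1. All entries of $\mathcal O\mathcal R$, $\mathcal OA_k\mathcal R$, $\mathcal OB_k$ and $C_k\mathcal R$ involve words of length at most $2n+1$, so they occur in the matrices $T_v$. Then
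$$\hat A_k=(\mathcal OA_k\mathcal R)(\mathcal O\mathcal R)^{-1},\qquad\hat B_k=\mathcal OB_k,\qquad\hat C_k=(C_k\mathcal R)(\mathcal O\mathcal R)^{-1} \tag{7}$$
is the system $\Sigma$ in the coordinates $\mathcal Ox$.

**Uniqueness.** Let $\Sigma'$ be any SISO system with at most $N$ modes, at most $n$ states and the same space $I_*$. Fix $v$. Since $Q_v\notin I_*$, it is nonzero on some word $w'v'$ of $\Sigma'$. On that word $G$ is nonzero, and by (6) every $P_{s,v_s}$ vanishes identically.

Neither $G$ nor $H$ involves the last $r$ inputs. Comparing the coefficients of these inputs in $G\,y_{2n+s}=C_{v_s}X_s$ gives $T'_{v'}=T_v$.

The $N^r$ matrices $T_v$ are distinct. So $\Sigma'$ has exactly $N$ modes and the same set of matrices. In particular its $N^2$ numbers $C'_kB'_j$ are distinct, and the labeling step applies to it. After renumbering, $T'_v=T_v$ for all $v$. Now $\mathcal O'\mathcal R'=\mathcal O\mathcal R$ has rank $n$, so $\Sigma'$ has $n$ states and $\mathcal O',\mathcal R'$ are invertible. Thus (7) is also $\Sigma'$ in the coordinates $\mathcal O'x$.

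The next theorem collects these conclusions.

**Theorem 4 (Recovering the model parameters)** *For almost every SISO system $\Sigma$, the constraints of degree at most $d_*=O(n^4N^3)$ on $4n+1$ samples determine $\Sigma$ among all SISO systems with at most $N$ modes and at most $n$ states, up to a change of basis and a renumbering of the modes. Given a sufficiently long record of rich data, the following steps almost surely recover it:*

1. *Compute $I_*$ as the null space of the embedded data matrix.*
2. *At each data window $z$ with $\dim K(z)=2n+1$, read off the matrix whose graph is $K(z)$.*
3. *Label these matrices by their subdiagonals, and apply (7).*

**Remark 2** *The embedded data matrix in Theorem 4 has at most $(1+d_*)^{8n+2}=(nN)^{O(n)}$ columns. Applying [15] after conversion to ARX form requires $\binom{N^{n+1}+2n}{2n}=N^{\Theta(n^2)}$ columns.*

## 4 Decoupling of MIMO systems

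With $p$ outputs, the role of $N$ is taken by $\mu=N^{1/p}$. Put $\rho=q/p$ and
$$\kappa=\frac{(1+\rho)^{1+\rho}}{\rho^\rho}.$$
Thus $\kappa=1$ when there is no input, and $\kappa=4$ when $p=q$.

**Theorem 5 (Asymptotic decoupling degree)** *Fix $p\ge1$, $q\ge0$ and $\epsilon>0$. There is an $N_0$ such that, for all $N\ge N_0$ and all $n\geq1$,*
$$(1-\epsilon)\,n\mu\ln\mu\ \le\ \delta(\Sigma)\ \le\ (1+\epsilon)\,\kappa\,n\mu\ln\mu .$$
*The upper bound holds for every system, and the lower bound for almost every system. In particular, for almost every system without input,*
$$\boxed{\delta(\Sigma)=(1+o(1))\,\frac np\,N^{1/p}\ln N\qquad(N\to\infty).}$$

*Proof.* For the lower bound, take the system of Section 3.2 with $\lfloor\mu\rfloor$ modes, and regard $p$ consecutive steps as one. The result has $n$ states, $p$ outputs and $\lfloor\mu\rfloor^p\le N$ modes. Give it zero input matrices, and repeat modes if necessary. Its output windows of length $L$ are those of length $pL$ of the original system. So the argument for (4) applies with $\lfloor\mu\rfloor$ in place of $N$.

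For the upper bound, put
$$L=\big\lceil(1+\epsilon/2)\,n\ln\mu\,/p\big\rceil,\qquad d=\lceil\kappa\mu pL\rceil .$$
For large $\mu$, uniformly in $n$, we have $d\le(1+\epsilon)\kappa\,n\mu\ln\mu$. By (3),
$$\binom{(p+q)L+d}{d}\Big/\binom{qL+n+d}{d}\ \ge\ \frac{d^{\,pL}\,(qL)!}{((p+q)L)!}\Big/\binom{n+d}{n}.$$
The bounds $(m/e)^m\le m!\le em\,(m/e)^m$ for $m\ge1$ give
$$\frac{((p+q)L)!}{(qL)!}\le e(p+q)L\,\Big(\frac{\kappa pL}{e}\Big)^{pL},$$
also when $q=0$. Moreover $\binom{n+d}{n}\le(e(1+d/n))^n$. The ratio of dimensions is therefore at least
$$\frac{(e\mu)^{pL}}{e(p+q)L\,\big(e(1+d/n)\big)^n}\ \ge\ N^L\Big(\frac{\mu^{1+\epsilon/2}}{c_1\,\mu\ln^2\mu}\Big)^n,$$
where $c_1$ depends only on $p,q,\epsilon$. For large $\mu$ this exceeds $N^L$, so $E_{L,d}$ has a nonzero kernel. ∎

For $p\ge2$, fixed $n,q$ and large $N$, the decoupling degree is thus smaller than the number of discrete states.

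## 5 Conclusions

Hiding an $n$-dimensional state raises the degree of the hybrid decoupling constraint of a generic SISO system from $N$ only to order $nN\log N$. The exponential degree obtained by conversion to ARX form is a consequence of using the shortest window. For almost every SISO system, polynomial degree also suffices to count the modes and to recover the state-space parameters, with no dwell time.

These results concern exact data, and they bound degrees rather than running time. The embedded data matrices remain exponential in $n$. Three questions are left open: the leading constant for SISO systems, which Theorem 5 places between 1 and 4; whether degree $O(nN\log N)$ already determines the parameters; and whether an observer of polynomial degree can have a nonzero denominator on every word.
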